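# A Short Proof of Asymptotic Normality for Derivative Estimators That Combine Quantile Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the limit theorems of Zhou, Gao, Zhang, Yin and Shen for two local quadratic estimators of a regression derivative: the weighted composite quantile regression estimator and the weighted quantile average estimator. The proof applies one subgradient inequality on a finite set of points, and needs neither Knight's identity nor the convexity lemma. We work at an interior point under their local regularity conditions, with a compactly supported kernel, a positive scale, and an error density continuous at the chosen quantiles. The published asymptotic variances hold over the whole published range of bandwidths. The published centring is not correct in general, and we prove the theorems with the correct one. It contains an extra term, which vanishes if the scale is constant or if the errors and weights are symmetric. When this term is $o(h^2)$ and $nh^7=O(1)$, the published limit law follows, apart from a misprinted constant. Counterexamples show that neither requirement can be dropped.

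**Keywords:** derivative estimation; composite quantile regression; weighted quantile average estimator; subgradient inequality

## 1. Introduction

Let a response $Y$ depend on a scalar covariate $T$ through
$$Y=m(T)+\sigma(T)\varepsilon, \tag{1}$$
where $\varepsilon$ is independent of $T$ and has mean zero and variance one. The quantity of interest is $m'(t_0)$.

Quantile regression goes back to Koenker and Bassett [1], and Zou and Yuan [2] pooled several quantile losses in composite quantile regression (CQR). Kai et al. [3] developed local CQR, including a local quadratic estimator of $m'$ for equal weights and symmetric errors. Sun et al. [4] introduced weights to handle general errors, and Zhao and Xiao [5] studied optimal combinations of quantile losses and of quantile estimators. Zhou et al. [6] applied both kinds of combination to $m'$. Their Theorems 1 and 2 are the subject of this article.

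The proofs in [3,6] expand the loss by Knight's identity [7] and then use Pollard's convexity lemma [8]. The shortest form of this method known to us is that of Hjort and Pollard [9]. We work with the score instead. If a subgradient is approximately linear at each fixed point, then one well-chosen point of a finite set already locates the minimizer. No uniform approximation on compact sets and no preliminary consistency proof are needed.

The ideas behind this step have a long history. Monotonicity of scores was used by Jurečková [10] and Brown [11], and Niemiro [12] and Brunel [13] treat general convex M-estimators. Testing a variational inequality in a chosen direction is Minty's device [14]. Our Lemma 1 is a score version of the Basic Corollary of [9], and centring at a population minimizer is also standard [9]. Our contribution is the short, self-contained argument assembled from these ideas, together with the correction it reveals: Theorems 1 and 2 of [6] are false as printed. We prove them under the same hypotheses with the correct centring, and identify when the printed centring can be used.

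Section 2 states the results, and Section 3 compares them and their proofs with the published ones. Section 4 gives the counterexamples. All proofs are in Section 5, and Section 6 concludes.

## 2. Methodology

Let $(T_i,Y_i)$, $i\le n$, be independent observations from (1), and let $\mathcal T$ be the $\sigma$-field of the covariates. Write $F$ and $f$ for the distribution function and density of $\varepsilon$, and $f_T$ for the density of $T$. For fixed $q$ and $k\le q$, put
$$\tau_k=\frac{k}{q+1},\qquad c_k=F^{-1}(\tau_k),\qquad \tau_{kk'}=\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}.$$
The kernel $K$ is a symmetric density supported in $[-M,M]$, with moments $\mu_j=\int x^jK$ and $\nu_j=\int x^jK^2<\infty$. At an interior point $t_0$ of the support of $f_T$ we assume:

- **(C1)** $m$ is three times continuously differentiable near $t_0$.
- **(C2)** $f_T$ is positive and differentiable near $t_0$.
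- **(C3)** $\sigma$ is continuous near $t_0$, and $\sigma_0=\sigma(t_0)>0$.
- **(C4)** $f$ is positive and continuous at each $c_k$.

These are the conditions of [6], with the conventions of its proofs made explicit. Those proofs take $K$ compactly supported, divide by $\sigma$, and linearize $F$ near $c_k$. Set
$$\beta=\frac{\mu_4\,m'''(t_0)}{6\mu_2},\qquad V=\frac{\nu_2\,\sigma_0^2}{\mu_2^2\,f_T(t_0)}.$$

As in the proofs of [3,6], *asymptotic bias and variance* refer to a linear approximation of the estimator, not to the moments of the estimator itself. Conditional convergence in distribution means that the conditional distribution functions converge in probability.

### 2.1. Weighted Composite Quantile Regression Estimation

Let $\rho_\tau(v)=v\{\tau-I(v\le0)\}$, and let the weights $\omega_k\ge0$ sum to one. The estimator $\hat m'_{WCQR}(t_0)$ is the coefficient $b_1$ of any measurable minimizer of
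$$\sum_{k=1}^q\omega_k\sum_{i=1}^n\rho_{\tau_k}\Big\{Y_i-a_k-b_1(T_i-t_0)-\frac{b_2}{2}(T_i-t_0)^2\Big\}K\Big(\frac{T_i-t_0}{h}\Big). \tag{2}$$
Levels with zero weight are omitted. Define
$$R_\omega(q)=\frac{\sum_{k,k'}\omega_k\omega_{k'}\tau_{kk'}}{\{\sum_k\omega_kf(c_k)\}^2}.$$
Let $D(h)$ be the coefficient $b_1$ that minimizes the *expectation* of (2) when $m\equiv0$. It is the spurious slope produced by the scale function, and Lemma 2 shows that it is well defined for small $h$.

**Theorem 1.** *Assume (C1)–(C4), $h\to0$ and $nh^3\to\infty$. There are a nonrandom $B$ and a random $Z_n$ with $E(Z_n\mid\mathcal T)=0$ such that*
$$\hat m'_{WCQR}(t_0)-m'(t_0)=B+Z_n+o_p\{(nh^3)^{-1/2}\}, \tag{3}$$
$$B=\beta h^2+D(h)+o(h^2), \tag{4}$$
$$\operatorname{var}(Z_n\mid\mathcal T)=\frac{VR_\omega(q)}{nh^3}+o_p\Big(\frac1{nh^3}\Big). \tag{5}$$
*Both conditionally on $\mathcal T$ and unconditionally,*
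$$\sqrt{nh^3}\,\{\hat m'_{WCQR}(t_0)-m'(t_0)-B\}\xrightarrow{D}N\{0,VR_\omega(q)\}. \tag{6}$$
*Moreover, $D(h)=o(h^2)$ in each of the following cases:*

- *(a) $\sigma$ is constant near $t_0$;*
- *(b) $f$ is symmetric about zero and $\omega_k=\omega_{q+1-k}$ for all $k$;*
- *(c) $\sum_k\omega_kc_kf(c_k)=0$ and $\sigma(t)-\sigma_0=O(|t-t_0|^3)$.*

**Remark 1.** By (4), $B=\beta h^2+o(h^2)$ if and only if $D(h)=o(h^2)$. By (6), the limit law centred at $\beta h^2$ holds if and only if $\sqrt{nh^3}(B-\beta h^2)\to0$. In particular, it holds when $D(h)=o(h^2)$ and $nh^7=O(1)$, which includes the optimal order $h\asymp n^{-1/7}$. Thus Theorem 1 yields that limit law in every case where it is true.

### 2.2. Weighted Quantile Average Estimation

Let $\hat m'(\tau_k,t_0)$ and $D_k(h)$ be the estimator and the spurious slope obtained from (2) with the single level $\tau_k$. For real weights satisfying
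$$\sum_k\omega_k=1,\qquad\sum_k\omega_kc_k=0, \tag{7}$$
put $\hat m'_{WQAE}(t_0)=\sum_k\omega_k\hat m'(\tau_k,t_0)$ and $\bar D(h)=\sum_k\omega_kD_k(h)$. Let $H$ have entries $\tau_{kk'}/\{f(c_k)f(c_{k'})\}$, and let $J_\omega(q)=\omega^TH\omega$.

**Theorem 2.** *Assume (C1)–(C4), (7), $h\to0$ and $nh^3\to\infty$. Then (3)–(6) hold for $\hat m'_{WQAE}(t_0)$, with $\bar D(h)$ in place of $D(h)$ and $J_\omega(q)$ in place of $R_\omega(q)$. Moreover, $\bar D(h)=o(h^2)$ if $\sigma$ is three times differentiable at $t_0$, and also in case (b) of Theorem 1.*

Remark 1 applies to this estimator as well. For completeness, we also prove the optimal weight formula of [6]. Write $\mathbf c=(c_1,\dots,c_q)^T$ and $\mathbf 1=(1,\dots,1)^T$.

**Theorem 3.** *Assume (C4) and $q\ge2$. Subject to (7), $J_\omega(q)$ has the unique minimizer*
$$\omega^*=\frac{(\mathbf c^TH^{-1}\mathbf c)H^{-1}\mathbf 1-(\mathbf 1^TH^{-1}\mathbf c)H^{-1}\mathbf c}{(\mathbf c^TH^{-1}\mathbf c)(\mathbf 1^TH^{-1}\mathbf 1)-(\mathbf 1^TH^{-1}\mathbf c)^2}.$$
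*Under the conditions of Theorem 2, the smallest asymptotic variance is therefore $VJ_{\omega^*}(q)/(nh^3)$.*

## 3. Comparison with the Published Results

The variances and the optimal weights agree with [6]. The centring differs in three respects.

1. **The constant.** The theorems in [6] print $\mu_4/\mu_2^2$ in the bias. The correct ratio is $\mu_4/\mu_2$, which is the one used in Section 3 of that paper.
2. **The scale term.** The terms $D$ and $\bar D$ are absent from [6]. If $\sigma$ is differentiable at $t_0$, formula (14) below gives
$$D(h)\to\sigma'(t_0)\,\frac{\sum_k\omega_kc_kf(c_k)}{\sum_k\omega_kf(c_k)},$$
so the composite estimator can be inconsistent. The constraint $\sum_k\omega_kc_kf(c_k)=0$, imposed in [6] when the weights are optimized, removes this limit. Examples 2 and 3 show that neither this constraint nor (7) rescues the printed theorems.
3. **The bandwidth.** If $nh^7\to\infty$, a bias remainder $o(h^2)$ can exceed the standard deviation, as in Example 1.

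The published proof writes the loss with an integral remainder and controls the mean and variance of that remainder. It then passes to uniform convergence, locates the minimizer, proves a multivariate central limit theorem, and inverts a block matrix. The route through [9] still needs the expansion of the loss, the convexity lemma and an argmin lemma.

Here Lemma 1 and the variance of a difference of two indicators replace the expansion of the loss, the convexity lemma and the argmin lemma. The bias is a deterministic calculation, the slope is read from one row of a matrix, and the central limit theorem is scalar. Theorem 2 follows by addition.

## 4. Examples

Take $t_0=0$, $T$ uniform on $[-1/2,1/2]$, $K=1/2$ on $[-1,1]$, $q=2$ and $\omega=(1/2,1/2)^T$. Put $c=1/\sqrt3$.

Choose a smooth odd function $\psi$ supported in $[-c,c]$, with $\psi(v)=v^3$ near zero and $\int v\psi(v)\,dv=0$. Replacing $\psi$ by $\eta^3\psi(\cdot/\eta)$ for small $\eta$, we may assume $|\psi'|<1$. Let
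$$f(y)=\frac{1+\psi'(y-c)}{2\sqrt3},\qquad |y|\le\sqrt3.$$
Integration by parts shows that this density has mean zero and variance one. It is positive on its support, $c_2=-c_1=c$, and $f(c_1)=f(c_2)$. The weights therefore satisfy both (7) and $\sum_k\omega_kc_kf(c_k)=0$.

Each example satisfies all the hypotheses of [6]. Each has $m'''(0)=0$, so the misprinted constant plays no role, and in each the published limit law fails.

**Example 1.** Let $\sigma\equiv1$, $m(t)=t^5$ and $h=n^{-1/12}$. Then $\sqrt{nh^3}\,B\to\infty$ for both estimators.

**Example 2.** Let $m\equiv0$ and $\sigma(t)=1+t$. Then $D(h)=\frac3{10}c^3h^2+o(h^2)$. For $h=n^{-1/7}$, the limit of $\sqrt{nh^3}\,\hat m'_{WCQR}(0)$ has mean $3c^3/10$ rather than zero.

**Example 3.** Let $m\equiv0$ and $\sigma(t)=1+t^{1/3}$, with the real cube root. Then $\bar D(h)$ has a positive limit, so $\hat m'_{WQAE}(0)$ is inconsistent.

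## 5. Proofs

**Lemma 1.** *Let $A$ be an invertible matrix, and let $\hat u_n$ and $W_n=O_p(1)$ be random vectors. Suppose that for every fixed $u$ there is a random vector $G_n(u)$ with*
$$(\hat u_n-u)^TG_n(u)\le0,\qquad G_n(u)=Au-W_n+o_p(1).$$
*Then $\hat u_n=A^{-1}W_n+o_p(1)$.*

**Proof of Lemma 1.** Fix $\eta,N>0$. Choose a finite set $U$ such that every point of norm at most $N+3\eta$ lies within $\eta$ of $AU$. With probability $P(|W_n|\le N)-o(1)$, we have $|W_n|\le N$ and $|G_n(u)-Au+W_n|\le\eta$ for all $u\in U$.

On this event write $\hat u_n-A^{-1}W_n=\ell w$, with $\ell\ge0$ and $|w|=1$. Pick $u\in U$ with $|Au-W_n-3\eta w|\le\eta$. Then $|G_n(u)-3\eta w|\le2\eta$, so
$$\ell\eta\le\ell\,w^TG_n(u)\le(u-A^{-1}W_n)^TG_n(u)\le4\eta\|A^{-1}\|\cdot5\eta.$$
Hence $\ell\le20\|A^{-1}\|\eta$. Take $N$ large and $\eta$ small. $\square$

We next rescale (2), after deleting the levels with zero weight. Put $x_i=(T_i-t_0)/h$. For $|x|\le M$, let
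$$s(x)=\sigma(t_0+hx),\qquad\delta(x)=s(x)-\sigma_0,\qquad r(x)=m(t_0+hx)-\sum_{j=0}^2\frac{m^{(j)}(t_0)}{j!}(hx)^j.$$
Let $z_k(x)=(\mathbf e_k^T,x,x^2)^T$, where $\mathbf e_k$ is the $k$-th unit vector. Use the parameter
$$\theta=\Big(\{a_k-m(t_0)-\sigma_0c_k\}_k,\ \ h\{b_1-m'(t_0)\},\ \ \tfrac12h^2\{b_2-m''(t_0)\}\Big)^T,$$
and write $\operatorname{sl}\theta$ for its slope coordinate, the one that multiplies $x$.

For a vector $g=(g_k)$ of continuous functions on $[-M,M]$, with supremum norm $\|g\|$, define
$$y_k(x)=c_k+\frac{z_k(x)^T\theta-g_k(x)}{s(x)}.$$
The residual in (2) is $s(x_i)\{\varepsilon_i-y_k(x_i)\}$ for the choice $g=g^1:=(r+c_k\delta)_k$. The model with $m\equiv0$ corresponds to $g^0:=(c_k\delta)_k$. Both vectors tend uniformly to zero as $h\to0$.

The expected loss divided by $nh$, and its gradient in $\theta$, are
$$L(\theta,g)=\sum_k\omega_k\int K(x)f_T(t_0+hx)\,E\rho_{\tau_k}[s(x)\{\varepsilon-y_k(x)\}]\,dx,$$
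$$\Phi(\theta,g)=\sum_k\omega_k\int K(x)f_T(t_0+hx)\,z_k(x)\{F(y_k(x))-\tau_k\}\,dx.$$
The function $L$ is convex in $\theta$, and $\Phi(0,0)=0$. Finally, put
$$\kappa_k=\frac{\omega_kf(c_k)f_T(t_0)}{\sigma_0},\qquad\lambda_k=\frac{\kappa_k}{\sum_j\kappa_j},\qquad A=\sum_k\kappa_k\int Kz_kz_k^T,\qquad\Lambda g=\sum_k\kappa_k\int Kz_kg_k.$$
The matrix $A$ is positive definite, because a nonzero polynomial cannot vanish on a set of positive measure. Since $\mu_1=\mu_3=0$, its slope row has only one nonzero entry. Therefore, for every vector $v$,
$$\operatorname{sl}(A^{-1}v)=\frac{\operatorname{sl}v}{\mu_2\sum_k\kappa_k}. \tag{8}$$

By (C4), $F(y)-F(y')=\{f(c_k)+o(1)\}(y-y')$ as $y,y'\to c_k$. Also $s\to\sigma_0$ and $f_T(t_0+h\,\cdot)\to f_T(t_0)$ uniformly. Hence, as $h,\theta,\theta',g,g'$ all tend to zero,
$$\Phi(\theta,g)-\Phi(\theta',g')=A(\theta-\theta')-\Lambda(g-g')+o(|\theta-\theta'|+\|g-g'\|). \tag{9}$$

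**Lemma 2.** *For small $h$ and $\|g\|$, the function $L(\cdot,g)$ has a unique minimizer $\theta(g)$, and $\theta(0)=0$. As $h,g,g'\to0$,*
$$\theta(g)-\theta(g')=A^{-1}\Lambda(g-g')+o(\|g-g'\|). \tag{10}$$
*In particular, by (8),*
$$\operatorname{sl}\{\theta(g)-\theta(g')\}=\frac1{\mu_2}\sum_k\lambda_k\int xK(x)\{g_k(x)-g_k'(x)\}\,dx+o(\|g-g'\|). \tag{11}$$

**Proof of Lemma 2.** Fix any sufficiently small $\eta>0$. By (9) with $(\theta',g')=(0,0)$, we have $\theta^T\Phi(\theta,g)>0$ on the sphere $|\theta|=\eta$ once $h$ and $\|g\|$ are small. By convexity, minimizers exist and all lie inside this sphere. Thus they tend to zero.

Insert minimizers $\theta$ for $g$ and $\theta'$ for $g'$ into (9). The left side vanishes, so $|\theta-\theta'|=O(\|g-g'\|)$. Taking $g=g'$ gives uniqueness, and substituting the bound back into (9) gives (10). $\square$

**Proof of Theorem 1.**

**Step 1 (bias).** Put $\theta_h=\theta(g^1)$, which tends to zero, and $B=\operatorname{sl}\theta_h/h$. By definition, $D(h)=\operatorname{sl}\theta(g^0)/h$. Every component of $g^1-g^0$ equals $r$, and $r(x)=m'''(t_0)h^3x^3/6+o(h^3)$ uniformly. So (11) gives (4).

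**Step 2 (linear approximation).** Let $\hat\theta$ minimize (2), and put $\hat u_n=\sqrt{nh}(\hat\theta-\theta_h)$. Fix $u$, evaluate $y_k$ at $\theta=\theta_h+u/\sqrt{nh}$ and $g=g^1$, and define
$$G_n(u)=\frac1{\sqrt{nh}}\sum_{i,k}\omega_kK(x_i)z_k(x_i)\{I(\varepsilon_i\le y_k(x_i))-\tau_k\},$$
$$W_n=\frac1{\sqrt{nh}}\sum_{i,k}\omega_kK(x_i)z_k(x_i)\{\tau_k-I(\varepsilon_i\le c_k)\}.$$
The vector $W_n$ has mean zero and bounded variance, so $W_n=O_p(1)$.

The check loss satisfies $\rho_\tau(v-d)-\rho_\tau(v)\ge d\{I(v\le0)-\tau\}$. Apply this to each residual at $\theta$, with $d=z_k(x_i)^T(\hat\theta-\theta)$, and sum with the weights in (2). The loss at $\hat\theta$ is no larger than the loss at $\theta$, so
$$(\hat u_n-u)^TG_n(u)\le0.$$

Since $\Phi(\theta_h,g^1)=0$, formula (9) gives
$$E\{G_n(u)+W_n\}=\sqrt{nh}\,\Phi(\theta,g^1)=Au+o(1).$$
The sum $G_n(u)+W_n$ has independent terms in $i$, built from the differences $I(\varepsilon_i\le y_k(x_i))-I(\varepsilon_i\le c_k)$. The square of such a difference has conditional mean $|F(y_k(x_i))-\tau_k|$. Each coordinate of the sum therefore has variance at most a constant times
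$$\nu_0\max_k\sup_{|x|\le M}|F(y_k(x))-\tau_k|\to0.$$
By Chebyshev's inequality, $G_n(u)=Au-W_n+o_p(1)$. Lemma 1 now gives $\hat u_n=A^{-1}W_n+o_p(1)$. Take slope coordinates by (8) and divide by $\sqrt{nh^3}$. This is (3), with
$$Z_n=\frac{\sigma_0}{\mu_2f_T(t_0)\,nh^2}\sum_iK(x_i)x_i\xi_i,\qquad\xi_i=\frac{\sum_k\omega_k\{\tau_k-I(\varepsilon_i\le c_k)\}}{\sum_k\omega_kf(c_k)}. \tag{12}$$

**Step 3 (variance and normality).** The $\xi_i$ are bounded, centred, i.i.d. and independent of $\mathcal T$, with variance $R_\omega(q)$. For every integrable $\varphi$ supported in $[-M,M]$,
$$\frac1{nh}\sum_i\varphi(x_i)\xrightarrow{P}f_T(t_0)\int\varphi. \tag{13}$$
For bounded $\varphi$ this follows from Chebyshev's inequality. The general case follows by truncation, since the left side has $L^1$ norm $O(\int|\varphi|)$.

Taking $\varphi=x^2K^2$ gives (5). Taking $\varphi=x^2K^2I(|xK|>N)$ and letting $N\to\infty$ shows that the conditional Lindeberg sums for $\sqrt{nh^3}Z_n$ tend to zero in probability. Lindeberg's theorem, applied along almost surely convergent subsequences, gives the conditional normal limit of $\sqrt{nh^3}Z_n$.

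By Markov's inequality, the remainder in (3) is also conditionally negligible. This proves (6) conditionally, and taking expectations proves it unconditionally.

**Step 4 (the scale term).** Formula (11) with $g=g^0$ and $g'=0$ reads
$$hD(h)=\frac{\sum_k\lambda_kc_k}{\mu_2}\int xK(x)\delta(x)\,dx+o(\|\delta\|). \tag{14}$$
This settles (a) and (c). In case (b), use $\rho_{1-\tau}(-v)=\rho_\tau(v)$. In the original labelling, the expected loss for $m\equiv0$ is invariant under
$$(a_k,b_1,b_2)\mapsto(-a_{q+1-k},-b_1,-b_2).$$
Its minimizer is unique, so $D(h)=0$. $\square$

**Proof of Theorem 2.** Apply Steps 1 and 2 to each single level, and add the results with the weights $\omega_k$. Since $\sum_k\omega_k=1$, we obtain (3) and (4) with $\bar D$. The term $Z_n$ is as in (12), now with
$$\xi_i=\sum_k\omega_k\,\frac{\tau_k-I(\varepsilon_i\le c_k)}{f(c_k)}.$$
These variables have variance $J_\omega(q)$, and Step 3 applies unchanged.

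In case (b), the reflection in Step 4 gives $D_{q+1-k}=-D_k$, so $\bar D=0$.

If $\sigma'''(t_0)$ exists, put $\pi(x)=\sigma'(t_0)hx+\sigma''(t_0)h^2x^2/2$. For the single level $\tau_k$, the input $g'=c_k\pi$ is fitted exactly: the parameter with $z_k^T\theta=c_k\pi$ makes $y_k\equiv c_k$ and hence $\Phi=0$. Comparing $c_k\delta$ with $c_k\pi$ in (11) gives
$$D_k(h)=c_k\Big\{\sigma'(t_0)+\frac{\mu_4\,\sigma'''(t_0)}{6\mu_2}h^2\Big\}+o(h^2).$$
By (7), $\bar D(h)=o(h^2)$. $\square$

**Proof of Theorem 3.** The matrix $H$ is the covariance matrix of the variables $I(\varepsilon\le c_k)/f(c_k)$. It is positive definite because each of the $q+1$ intervals cut out by the $c_k$ has positive probability. The vectors $\mathbf 1$ and $\mathbf c$ are linearly independent, so the denominator of $\omega^*$ is positive by the Cauchy–Schwarz inequality.

Substitution shows that $\omega^*$ satisfies (7). For any other $\omega$ satisfying (7), the difference $\omega-\omega^*$ is orthogonal to $\mathbf 1$ and $\mathbf c$, and hence to $H\omega^*$. Therefore
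$$J_\omega(q)=J_{\omega^*}(q)+(\omega-\omega^*)^TH(\omega-\omega^*)>J_{\omega^*}(q).\qquad\square$$

**Proof of Examples 1–3.** In Example 1 we have $\delta=0$ and $r=h^5x^5$. By (11), $B\sim\mu_6h^4/\mu_2$, and $\sqrt{nh^3}\,h^4=n^{1/24}\to\infty$.

In Examples 2 and 3, let $P_k=z_k^T\theta(g^0)$ be the population quadratics. They are fitted jointly in Example 2 and separately in Example 3. Put $d_k=(P_k-c_k\delta)/s$, which tends uniformly to zero. For small $h$,
$$F(y_1)-\tau_1=\frac{d_1}{2\sqrt3},\qquad F(y_2)-\tau_2=\frac{d_2+d_2^3}{2\sqrt3}.$$
In both examples, the equations $\Phi=0$ imply that
$$d_1+d_2+d_2^3=\frac{P_1+P_2}{s}+d_2^3$$
is orthogonal in $L^2[-1,1]$ to every polynomial of degree at most two. Testing against $P_1+P_2$ shows that $\|P_1+P_2\|=O(\|d_2\|^3)$. Testing against $x$ and using $s\to1$ then gives
$$\text{slope of }(P_1+P_2)=-\frac32\int_{-1}^1x\,d_2(x)^3\,dx+o(\|d_2\|^3). \tag{15}$$
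The left side is $2hD(h)$ in Example 2 and $2h\bar D(h)$ in Example 3.

In Example 2, $\Lambda g^0=0$ because $\delta=hx$ is odd and $c_1+c_2=0$. By (10), $P_2=o(h)$ and $d_2=-chx+o(h)$. So (15) gives $2hD(h)=\frac35c^3h^3+o(h^3)$.

In Example 3, (10) shows that $P_2$ is the least squares quadratic for $c\delta=c(hx)^{1/3}$, up to $o(h^{1/3})$. Thus
$$d_2=-ch^{1/3}\big(x^{1/3}-\tfrac97x\big)+o(h^{1/3}),$$
and (15) gives
$$\bar D(h)\to\frac{3c^3}2\int_0^1x\big(x^{1/3}-\tfrac97x\big)^3dx=\frac{3c^3}2\Big(\frac13-\frac{81}{77}+\frac{729}{637}-\frac{729}{1715}\Big)=\frac{3c^3}{2}\cdot\frac{544}{735735}>0.\qquad\square$$

## 6. Conclusions

Under (C1)–(C4), with a compactly supported kernel, the limit theory of both derivative estimators follows from a linearization of the population score and one subgradient inequality. The variances and optimal weights of [6] are correct. The bias contains an additional scale term, which can matter when the errors are asymmetric and heteroscedastic, even under the published weight constraints. When that term is $o(h^2)$ and $nh^7=O(1)$, the published limit laws hold with the constant $\mu_4/\mu_2$.
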